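# The Cost of Contractivity in Implicit Runge–Kutta Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algebraically stable Runge–Kutta method preserves Euclidean contractivity when its stage equations are solved exactly. We ask how many vector field evaluations are needed to compute its step to relative accuracy $\varepsilon$ by a map that still preserves contractivity. We allow every explicit scheme whose coefficients do not depend on the field, the state, or the dimension, and we require accuracy on all $\ell$-Lipschitz fields. The method has positive weights, distinct nodes, and an invertible matrix $A$, and $h\ell<1/\|A\|_\infty$ is fixed. Let $\kappa$ be the ratio of $\ell$ to the contractivity rate. For large $\kappa$ and $\varepsilon\le1/\kappa$, the optimal cost is $\Theta(\kappa+\log(1/\varepsilon))$ if $A$ is diagonally stable and $\Theta(\kappa^2+\log(1/\varepsilon))$ otherwise. Gauss and Radau methods fall in the first class, and Lobatto IIIC methods with at least three stages in the second. In the first class we identify the leading constant, in the limit of small $h\ell$, as half the squared length of a shortest path through algebraically stable methods. It equals $\pi^2/8$ for the implicit midpoint and implicit Euler methods.

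## 1 Introduction

*Problem Description and Motivation:* Kawano and Bullo [1] prove that an algebraically stable Runge–Kutta method turns a strongly infinitesimally contracting Lipschitz system into a strong contraction in the $\ell_2$-norm. They also propose to solve the stage equations by forward Euler steps on an auxiliary dynamics. Their contractivity theorem concerns the exact stage values, whereas any finite number of auxiliary steps defines an explicit scheme.

The values of these explicit schemes converge, but their Lipschitz constants need not converge to that of the limit. Section 3.2 gives a setting in which the implicit method contracts with factor $0.84$, while every truncation has worst-case Lipschitz constant above $1.06$. Which implicit methods have implementations that are both accurate and contracting, and at what cost?

*Literature Review:* Algebraic stability is due to Burrage and Butcher [2] and Crouzeix [3]. The error caused by stopping the stage iteration has been studied at length; see Dekker [4], Spijker [5], and [6, Section IV.14]. In that theory, diagonal stability of the Runge–Kutta matrix gives solvability and error bounds independent of stiffness. The same condition makes the auxiliary dynamics contract in [1, Section 4.1]. Almuslimani, Vilmart, and Zygalakis [7] recently implemented singly diagonally implicit methods by integrating an auxiliary equation with explicit stabilized methods. The concern of these works is the accuracy and cost of the stage solve, whereas ours is the Lipschitz constant of the computed map.

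For explicit methods, Dahlquist and Jeltsch [8] bound the contractivity radius by the number of stages, and Sanz-Serna and Zygalakis [9] study the corresponding question for convex gradient systems. In our notation, the bound in [8] is $h\ell\kappa/2$ stages. It concerns a larger class of fields and does not involve a target implicit method. Gorbunov, Loizou, and Gidel [10] show that the extragradient map, a short truncation of implicit Euler, can be expansive for monotone Lipschitz operators. We know of no earlier result that separates algebraically stable methods by the cost of a contracting implementation.

*Contributions:* All results concern the Euclidean norm, explicit schemes with fixed coefficients, and Assumptions (A1)–(A3) of Section 2. In particular, the step is small enough for fixed-point iteration to converge, so accuracy alone costs $O(\log(1/\varepsilon))$ evaluations.

First, we determine the optimal cost up to constant factors for large $\kappa$ and $\varepsilon\le1/\kappa$. It is linear in $\kappa$ for diagonally stable methods and quadratic for all others. Thus a condition introduced for stiff solvability decides the cost of contractivity even for nonstiff steps.

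Second, we attach to each method a length $L$, which is finite exactly in the diagonally stable case. If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\kappa)$, the cost is asymptotically at least $L^2h\ell\kappa/2$. This constant is sharp as $h\ell\to0$.

Third, we give a predictor–corrector scheme that attains these bounds. The corrector reproduces the implicit step exactly whenever the predictor is exact, so the costs of accuracy and of contractivity add rather than multiply.

*Organization:* Section 2 defines the cost. Section 3 derives a necessary condition for an explicit scheme to preserve contractivity. Section 4 contains the main theorems, the construction, and examples. Section 5 concludes, and the appendices contain the proofs.

*Notation:* Vectors carry the Euclidean norm, and $\|A\|_\infty$ is the largest absolute row sum of $A$. The diagonal matrix with diagonal $b$ is $[b]$, and $\mathbb 1$ is the vector of ones. For $G\succ0$, let $\|r\|_{G^{-1}}:=(r^\top G^{-1}r)^{1/2}$. The standard basis of $\mathbb R^{s+1}$ is $e_0,\dots,e_s$, and $I':=I-e_0e_0^\top$. We write $\mathsf{Lip}$ and $\mathsf{osLip}$ for the Lipschitz and one-sided Lipschitz constants. The letters $C$ and $\gamma$ denote large and small positive constants. They may change from line to line and never depend on $\kappa$, $\varepsilon$, or the dimension.

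## 2 Problem Setup

For $0<\lambda<\ell$, let $\mathcal F$ be the class of fields $f:\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary, such that
$$\mathsf{osLip}(f)\le-\lambda,\qquad \mathsf{Lip}(f)\le\ell .$$
Put $\kappa:=\ell/\lambda$. An $s$-stage method $(A,b)$ applied to $\dot x=f(x)$ gives the map
$$G_f(x)=x+h\sum_{i=1}^s b_if(y_i^*),\qquad y_i^*=x+h\sum_{j=1}^s a_{ij}f(y_j^*).$$
We assume the following throughout.

- **(A1)** $b\in\mathbb R^s_{>0}$, $b^\top\mathbb 1=1$, and $[b]A+A^\top[b]-bb^\top\succeq0$ (algebraic stability).
- **(A2)** $A$ is invertible, and $c:=A\mathbb 1$ has distinct entries.
- **(A3)** $\varrho:=h\ell\|A\|_\infty<1$.

By (A3), $G_f$ is well-defined for every $\ell$-Lipschitz $f$. An *explicit scheme with $N$ stages* is a map
$$T_f(x)=x+h\sum_{k=1}^N\hat b_kf(y_k),\qquad y_k=x+h\sum_{l<k}\hat a_{kl}f(y_l).\tag{1}$$
Its coefficients are arbitrary real numbers. They may depend on $A,b,h,\lambda,\ell,\varepsilon$, but not on $f$, $x$, or $n$.

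**Definition 1 (Cost of Contractivity).** The scheme (1)

1. is *$\varepsilon$-accurate* if $\|T_f(x)-G_f(x)\|\le\varepsilon h\|f(x)\|$ for all $n$, all $x$, and all $f$ with $\mathsf{Lip}(f)\le\ell$, and
2. *preserves contractivity* if $\mathsf{Lip}(T_f)\le1$ for all $f\in\mathcal F$.

For fixed $(A,b)$ and $h\ell$, the least number of stages of a scheme with both properties is denoted by $N^*(\kappa,\varepsilon)$. ◁

Accuracy is required on all $\ell$-Lipschitz fields, contracting or not, which is what fixed-point iteration provides. Our lower bounds use this requirement.

**Definition 2 (Diagonal Stability).** The matrix $A$ is *diagonally stable* if $DA+A^\top D\succ0$ for some diagonal $D\succ0$. ◁

In the notation of [1], this says that $\mu_{2,D^{1/2}}(-A^{-1})<0$.

## 3 Explicit Runge–Kutta Schemes

### 3.1 Contractivity Certificates

In this subsection $h=1$. Two stages with equal rows of $(\hat a_{kl})$ can be merged without changing $T_f$, so we assume that the rows are distinct. Let $\mathcal Z$ be the convex set of $n\times n$ matrices $Z$ with $Z+Z^\top\preceq-2\lambda I$ and operator norm at most $\ell$.

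The first lemma adapts a classical device of B-stability theory [2, 11] to the class $\mathcal F$.

**Lemma 3 (Assignment of Jacobians).** *Let $n\ge N$ and $Z_1,\dots,Z_N\in\mathcal Z$. Let $K$ be the linear map obtained from (1) by replacing each $f(y_k)$ by $Z_ky_k$. Then $\sup_{f\in\mathcal F}\mathsf{Lip}(T_f)\ge\|K\|$.*

*Proof.* See Appendix A.1. ∎

Substituting $f(y_k)=-\lambda y_k+\varphi_k$ in (1) and solving the triangular system gives
$$y_k=p_kx+\sum_{l<k}\alpha_{kl}\varphi_l,\qquad x_+:=T_f(x)=px+\sum_k\beta_k\varphi_k,\tag{2}$$
with scalar coefficients that satisfy $\lambda\sum_l\alpha_{kl}=1-p_k$. The next lemma represents these coefficients as inner products. Its proof uses semidefinite duality, as in performance estimation [12].

**Lemma 4 (Gram Representation).** *Suppose that (1) preserves contractivity. Then there are numbers $d_k\ge0$ and Euclidean vectors $o,u_0,\dots,u_N$, with $\|o\|=\|u_0\|=1$, such that for $1\le k\le N$ and $1\le l<k$,*
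$$u_k^\top u_0=d_kp_k,\qquad u_k^\top u_l=d_k\alpha_{kl},\qquad o^\top u_0=p,\qquad o^\top u_k=\beta_k.\tag{3}$$
*Moreover,*
$$(\ell-\lambda)^2\sum_{k=1}^Np_k^2\|u_k\|^2\le1-p^2.\tag{4}$$

*Proof.* See Appendix A.2. ∎

### 3.2 Example

Consider the implicit midpoint method. Forward Euler with step $\tau\in(0,1]$ on the unweighted auxiliary dynamics of [1], followed by the update equation, gives
$$y_1=x,\qquad y_{k+1}=(1-\tau)y_k+\tau\bigl(x+\tfrac h2f(y_k)\bigr),\qquad T_f(x)=x+hf(y_N).$$
Take $h=\ell=1$ and $\lambda=1/3$. By [1, Section 4.4], $\mathsf{Lip}(G_f)^2\le19/27$ on $\mathcal F$.

Apply Lemma 3 with $Z_k=-I/3$ for $k<N$. Induction gives $y_N=qx$ with $q\in[5/6,1]$. Choose $Z_N\in\mathcal Z$ with eigenvalues including $(-1\pm\mathrm i\sqrt8)/3$. Then, for every $N$ and $\tau$,
$$\sup_{f\in\mathcal F}\mathsf{Lip}(T_f)^2\ge1-\tfrac23q+q^2\ge\tfrac{41}{36}.$$
No number of iterations restores contractivity.

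## 4 Implementations of Implicit Runge–Kutta Methods

### 4.1 Cost of Contractivity Preservation

Our main result shows that only two growth rates occur.

**Theorem 5 (Linear or Quadratic Cost).** *Fix $(A,b)$ and $h\ell$ satisfying (A1)–(A3). For all sufficiently large $\kappa$ and all $0<\varepsilon\le1/\kappa$,*
$$N^*(\kappa,\varepsilon)=\begin{cases}\Theta\bigl(\kappa+\log(1/\varepsilon)\bigr)&\text{if $A$ is diagonally stable,}\\[2pt] \Theta\bigl(\kappa^2+\log(1/\varepsilon)\bigr)&\text{otherwise.}\end{cases}$$
*Furthermore, for all sufficiently large $\kappa$,*

1. *the upper bounds are attained by schemes with $\mathsf{Lip}(T_f)\le1-\gamma/\kappa$ for all $f\in\mathcal F$;*
2. *if $A$ is not diagonally stable, then $N^*(\kappa,\varepsilon)\ge\gamma\kappa\min\{\kappa,1/\varepsilon\}$ for all $0<\varepsilon\le\varepsilon_0$.*

*All constants, including $\varepsilon_0>0$, depend only on $A$, $b$, and $h\ell$.*

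*Proof.* See Appendix B.2 for the upper bounds and Appendix B.3 for the lower bounds. ∎

### 4.2 The Leading Constant

For $t\in\mathbb R^s$, define
$$r_i:=(1,a_{i1},\dots,a_{is})^\top,\qquad \Gamma(t):=\begin{bmatrix}1&t^\top\\ t&[t]A+A^\top[t]\end{bmatrix}=e_0e_0^\top+\sum_{i=1}^st_i\,(e_ir_i^\top+r_ie_i^\top).$$
For $t\ge0$, the inequality $\Gamma(t)\succeq0$ says that the method $(A,t)$ is algebraically stable. It holds at $t=0$ and at $t=b$.

**Definition 6 (Length of a Method).** A *path* is a polygonal curve $t:[0,1]\to\mathbb R^s$ from $0$ to $b$ with nondecreasing components, parametrized so that $\mathbb 1^\top t(\sigma)=\sigma$. For $\eta\ge0$, put
$$\Lambda_\eta(t):=\int_0^1\sum_{i=1}^s\|r_i\|_{(\Gamma(t(\sigma))+\eta I)^{-1}}\,\dot t_i(\sigma)\,d\sigma$$
if $\Gamma(t(\sigma))+\eta I\succ0$ for $0<\sigma<1$, and $\Lambda_\eta(t):=\infty$ otherwise. Let $L_\eta:=\inf_t\Lambda_\eta(t)$. The *length* of the method is $L:=L_0$. ◁

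Write $\nu(\sigma):=\min\{\sigma,1-\sigma\}$.

**Lemma 7 (Finite Length).** *The length $L$ is finite if and only if $A$ is diagonally stable. In that case $L_\eta\to L$ as $\eta\to0$. Every path with $\Lambda_0(t)<\infty$ satisfies $\Gamma(t(\sigma))\succeq\gamma\nu(\sigma)I$ for some $\gamma>0$.*

*Proof.* See Appendix B.1. ∎

**Theorem 8 (Cost as a Squared Length).** *Assume (A1)–(A3), and let $A$ be diagonally stable. Let $\varepsilon=\varepsilon(\kappa)$ satisfy $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\kappa)$. Then*
$$\liminf_{\kappa\to\infty}\frac{N^*(\kappa,\varepsilon)}{h\ell\kappa}\ge\frac{L^2}{2}.$$
*Conversely, for every $\delta>0$ and every sufficiently small fixed $h\ell$,*
$$\limsup_{\kappa\to\infty}\frac{N^*(\kappa,\varepsilon)}{h\ell\kappa}\le\frac{L^2}{2}+\delta .$$

*Proof.* See Appendices B.2 and B.3. ∎

For comparison, $N$ equal forward Euler substeps preserve contractivity exactly when $N\ge h\ell\kappa/2$. For small steps, reproducing the implicit method therefore multiplies this cost by $L^2$.

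### 4.3 A Contracting Implementation

The *predictor* performs $P$ fixed-point sweeps $\hat g_i\leftarrow hf(x+\sum_ja_{ij}\hat g_j)$, simultaneously in $i$, starting from $\hat g=0$.

The *corrector* is specified by $\eta\in(0,1)$, indices $i_1,\dots,i_m\in\{1,\dots,s\}$, and weights $d_1,\dots,d_m>0$. Let $t^k\in\mathbb R^s$ have components $t^k_i=\sum_{l\le k,\ i_l=i}d_l$. We require $t^m=b$ and $\Gamma(t^k)+\eta I'\succ0$ for all $k$. The coefficients are computed offline from $U_0=\operatorname{diag}(1,\sqrt\eta,\dots,\sqrt\eta)$ by
$$w_k=U_{k-1}^{-\top}r_{i_k},\qquad U_k=U_{k-1}+d_kw_ke_{i_k}^\top.\tag{5}$$
Regard vectors of $\mathbb R^n$ as rows. Let $\xi_0$ be the matrix with rows $x,\sqrt\eta\,\hat g_1,\dots,\sqrt\eta\,\hat g_s$, numbered from $0$, and iterate
$$y_k=w_k^\top\xi_{k-1},\qquad \xi_k=\xi_{k-1}+hd_kw_kf(y_k).\tag{6}$$
The output $T_f(x)$ is row $0$ of $\xi_m$. The total number of stages is at most $sP+m$.

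Each step of (6) is a forward Euler step for the weakly infinitesimally contracting field $\xi\mapsto w_kf(w_k^\top\xi)$. The predictor, which need not preserve contractivity, enters only with the small weight $\sqrt\eta$. If the predictor is exact, (5) places every $y_k$ at the exact stage value $y^*_{i_k}$. The parameters are chosen in Appendix B.2.

### 4.4 Examples

#### 4.4.1 Implicit Midpoint and Implicit Euler Methods

Let $s=1$, $b=1$, and $A=a\ge1/2$. There is only one path, and
$$L=\int_0^1\frac{a\,dt}{\sqrt{2at-t^2}}=a\arccos\Bigl(1-\frac1a\Bigr).$$
Both $a=1/2$ and $a=1$ give $L=\pi/2$. The constant in Theorem 8 is thus $\pi^2/8$ for both methods.

#### 4.4.2 Gauss, Radau, and Lobatto IIIC Methods

The Gauss, Radau IA, Radau IIA, and Lobatto IIIC methods satisfy (A1) and (A2) [6, Sections IV.5, IV.12, and IV.14]. By [6, Theorem IV.14.5], their matrices are diagonally stable, except for Lobatto IIIC with $s\ge3$, whose matrices are not. For instance, for $s=3$,
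$$A=\begin{bmatrix}1/6&-1/3&1/6\\1/6&5/12&-1/12\\1/6&2/3&1/6\end{bmatrix},\qquad g=\begin{bmatrix}1\\0\\-1\end{bmatrix},\qquad Ag=\begin{bmatrix}0\\1/4\\0\end{bmatrix},$$
so $g^\top DAg=0$ for every diagonal $D$.

With exact stage values and fixed $h\ell$, all these methods contract with a factor $1-\gamma/\kappa$ [1, Section 4.2]. At tolerance $\varepsilon=1/\kappa$, however, Gauss and Radau methods cost $\Theta(\kappa)$ evaluations, while Lobatto IIIC methods with $s\ge3$ cost $\Theta(\kappa^2)$.

## 5 Conclusion

Under (A1)–(A3), every method has arbitrarily accurate explicit implementations that preserve strong Euclidean contractivity. Diagonal stability decides whether their cost is linear or quadratic in $\kappa$, and the length $L$ gives the leading constant for small steps. We have not determined that constant for general $h\ell$. Our results also do not cover stiff steps, adaptive coefficients, or the weaker requirement of accuracy on $\mathcal F$ alone.

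## Appendix A: Proofs of Results in Section 3

### A.1 Proof of Lemma 3

By continuity, we may assume that all $Z_k$ lie in the interior of $\mathcal Z$. Fix $x$ and start from $f=-\frac{\lambda+\ell}2\,\mathrm{id}$, whose Jacobian is also interior.

We first make the stage points distinct. Suppose that $f(y_1),\dots,f(y_{k-1})$ are linearly independent. Since the rows of the scheme are distinct, $y_k$ differs from all earlier stage points. A small smooth perturbation of $f$ supported near $y_k$ then makes $f(y_1),\dots,f(y_k)$ independent. After $N$ such steps the stage points are distinct, and $Df$ stays in a compact subset of the interior of $\mathcal Z$.

Put $J_k=Df(y_k)$ and add to $f$ the terms
$$\chi(\|y-y_k\|)\,(Z_k-J_k)(y-y_k).$$
Here $\chi$ is smooth with values in $[0,1]$, equals $1$ near $0$, vanishes beyond $\delta$, and satisfies $|r\chi'(r)|\le\delta$. A slowly varying function of $\log r$ has these properties.

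For small $\delta$ the supports are disjoint, and the stage points do not move. On the $k$th support, the new Jacobian is $(1-\chi)J_k+\chi Z_k+O(\delta)\in\mathcal Z$. Hence the new field belongs to $\mathcal F$, and $DT_f(x)=K$. ∎

### A.2 Proof of Lemma 4

Let $x,\varphi_1,\dots,\varphi_N\in\mathbb R^{N+1}$, define $y_k$ and $x_+$ by the linear formulas in (2), and suppose that
$$\langle\varphi_k,y_k\rangle\le0,\qquad\|\varphi_k\|^2\le(\ell-\lambda)^2\|y_k\|^2.\tag{7}$$
Then $\varphi_k=\Phi_ky_k$, where $\Phi_k$ is a nonpositive multiple of $I$ plus a skew matrix acting in the plane of $y_k$ and $\varphi_k$, and $\|\Phi_k\|\le\ell-\lambda$. Since $-\lambda I+\Phi_k\in\mathcal Z$, Lemma 3 gives $\|x_+\|\le\|x\|$.

Maximizing $\|x_+\|^2$ subject to (7) and $\|x\|=1$ is thus a semidefinite program, in the Gram matrix of $x,\varphi_1,\dots,\varphi_N$, with value at most $1$. It is strictly feasible. To see this, choose $\varphi_k$ recursively as $-\frac{\ell-\lambda}2y_k$ plus a small nonzero vector orthogonal to all earlier vectors. Each $y_k$ is nonzero because, by (1), it is a nontrivial linear combination of independent vectors.

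Strong duality gives $d_k,m_k\ge0$ such that, for all real scalars $x,\varphi_1,\dots,\varphi_N$,
$$x_+^2+(\ell-\lambda)^2\sum_km_ky_k^2\le x^2+\sum_k\bigl(2d_k\varphi_ky_k+m_k\varphi_k^2\bigr).\tag{8}$$
The right side is therefore positive semidefinite. Write it as $\|u_0x+\sum_ku_k\varphi_k\|^2$. Comparing coefficients gives $\|u_0\|=1$, $\|u_k\|^2=m_k$, and the first two identities in (3).

By (8), $x_+=o^\top(u_0x+\sum_ku_k\varphi_k)$ for some $o$ with $\|o\|\le1$. Adding one dimension makes $\|o\|=1$. This proves (3), and setting $\varphi=0$ in (8) gives (4). ∎

## Appendix B: Proofs of Results in Section 4

Replacing $f$ by $hf$, we take $h=1$. Then $\ell$ is fixed, and $\lambda=\ell/\kappa$ is assumed sufficiently small.

### B.1 Proof of Lemma 7

If $\Gamma(t)\succ0$ for some $t\ge0$, then $[t]A+A^\top[t]\succ0$. This forces $t>0$, so $A$ is diagonally stable.

Conversely, let $DA+A^\top D\succ0$. A small positive multiple $\bar t$ of $D\mathbb 1$ satisfies $\bar t<b$ and, by a Schur complement, $\Gamma(\bar t)\succ0$. Since $\Gamma$ is affine, it is positive definite along the polygon $0\to\bar t\to b$, except possibly at the endpoints. For any path with this property, affinity on the first and last segments gives $\Gamma(t(\sigma))\succeq\gamma\nu(\sigma)I$. Its length is at most $C\int_0^1\nu^{-1/2}\,d\sigma<\infty$.

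Clearly $L_\eta\le L$. For the reverse estimate, fix a path $t^\circ$ with $\Gamma(t^\circ)\succeq\gamma\nu I$. Let $0<\delta<1/2$ and $\eta\le\gamma\delta^3/2$, and let $t$ be a path with $\Lambda_\eta(t)<\infty$. Define $\tilde t=(1-\delta)t+\delta t^\circ$ on $[\delta^2,1-\delta^2]$, and join it to $0$ and $b$ by segments. On the middle interval,
$$\Gamma(\tilde t)\succeq(1-\delta)\bigl(\Gamma(t)+\eta I\bigr)+\tfrac12\gamma\delta\nu I .$$
By affinity, $\Gamma(\tilde t)\succeq\frac12\gamma\delta\nu I$ on the end segments as well.

The velocity term $(1-\delta)\dot t$ therefore contributes at most $\Lambda_\eta(t)$ to $\Lambda_0(\tilde t)$. The term $\delta\dot t^\circ$ and the end segments contribute at most $C\sqrt\delta$. Hence $L\le L_\eta+C\sqrt\delta$. ∎

### B.2 Upper Bounds in Theorems 5 and 8

**(Well-definedness and accuracy.)** From (5), induction gives
$$U_k^\top U_k=\Gamma(t^k)+\eta I'+\sum_{l\le k}d_l^2\|w_l\|^2e_{i_l}e_{i_l}^\top.\tag{9}$$
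Thus each $U_k$ is invertible, and
$$\|w_k\|\le\|r_{i_k}\|_{(\Gamma(t^{k-1})+\eta I')^{-1}}.\tag{10}$$
Column $0$ of $U_k$ is always $e_0$, so entry $0$ of $w_k$ equals $1$. Consequently the scheme has the form (1), and row $0$ of $U_k$ is $(1,(t^k)^\top)$.

Let $g_i^*=f(y_i^*)$, and let $\Xi$ have rows $x,g_1^*,\dots,g_s^*$. Since $w_k^\top U_{k-1}\Xi=r_{i_k}^\top\Xi=y^*_{i_k}$, the sequence $U_k\Xi$ solves (6). Row $0$ of $U_m\Xi$ is $G_f(x)$.

The predictor satisfies $\|\hat g_i-g_i^*\|\le\varrho^P\|f(x)\|/(1-\varrho)$. In the Frobenius norm, step $k$ of (6) has Lipschitz constant at most $1+\ell d_k\|w_k\|^2$ for every $\ell$-Lipschitz $f$. The scheme is therefore $\varepsilon$-accurate for some
$$P=O\Bigl(1+\log(1/\varepsilon)+\sum_kd_k\|w_k\|^2\Bigr).\tag{11}$$

**(Incremental estimates.)** Let $f\in\mathcal F$ and run the scheme from two distinct points. The prefix $\delta$ denotes the difference between the runs divided by their initial distance, so $\|\delta x\|=1$. Let $X_k$ be row $0$ of $\delta\xi_k$, and put $H_k:=\|\delta\xi_k\|^2-\|X_k\|^2$. We must bound $\|X_m\|$.

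For every $P$ we have $\|\delta\hat g_i\|\le\ell/(1-\varrho)$. Expanding the square in (6) gives
$$\|X_k\|^2+H_k\le1+C\ell^2\eta+\sum_{l\le k}d_l\bigl(\ell^2d_l\|w_l\|^2-2\lambda\bigr)\|\delta y_l\|^2.\tag{12}$$
We also claim that, if $\eta$ is small and $d_k\|w_k\|^2\le1$ for all $k$, then
$$\|X_m\|\ge1-\eta\ \text{ and }\ H_m\le C\eta\quad\Longrightarrow\quad\sum_kd_k\|\delta y_k\|^2\ge\gamma.\tag{13}$$
To prove this, put $W_k=U_k(e_1+\dots+e_s)$. By (5) and (6),
$$W_k^\top\delta\xi_k-W_{k-1}^\top\delta\xi_{k-1}=d_k\,\delta y_k+d_k\bigl(c_{i_k}+d_k\|w_k\|^2\bigr)\,\delta f(y_k).$$
The vector $W_m$ is bounded by (9), and its entry $0$ equals $1$. Hence $\|W_m^\top\delta\xi_m\|\ge1-C\sqrt\eta$, while $\|W_0^\top\delta\xi_0\|\le C\eta$. Summing gives $\sum_kd_k\|\delta y_k\|\ge\gamma$. Since $\sum_kd_k=1$, the Cauchy–Schwarz inequality yields (13).

Finally, if $0\le t\le b$ and $\Gamma(t)\succeq0$, a Schur complement gives $\Gamma(t)\succeq(1,t^\top)^\top(1,t^\top)$. Since $\|t\|\le1$, it follows that
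$$\Gamma(t)+\eta I'\succeq\tfrac\eta3I.\tag{14}$$

**(The quadratic bound.)** Take $\eta=\eta_0\lambda$ with a small constant $\eta_0$. Run $m_0=\lceil C/(\eta\lambda)\rceil$ times through the indices $i=1,\dots,s$, with weights $b_i/m_0$.

Each $t^k$ is within $1/m_0$ of the segment from $0$ to $b$, on which $\Gamma\succeq0$. By (14), $\Gamma(t^k)+\eta I'\succeq\eta I/4$. Then (10) gives $\|w_k\|^2=O(1/\eta)$, and a large enough constant in $m_0$ ensures $\ell^2d_k\|w_k\|^2\le\lambda$.

Suppose that $\|X_m\|\ge1-\eta$. Then (12) gives $H_m\le C\eta$, and (12) and (13) give
$$1-2\eta\le1+C\eta-\gamma\lambda .$$
This is false for small $\eta_0$. Hence $\mathsf{Lip}(T_f)\le1-\eta_0\lambda$. By (11), the number of stages is $O(\kappa^2+\log(1/\varepsilon))$.

**(Discretizing a path of finite length.)** Now let $A$ be diagonally stable, and fix a path with $\Lambda_0(t)<\infty$. By Lemma 7 and (14),
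$$\Gamma(t(\sigma))+\eta I'\succeq\gamma\bigl(\nu(\sigma)+\eta\bigr)I.$$
Fix a small $\zeta>0$. Partition $[0,1]$ into $O(\zeta^{-1}\log(1/\eta))$ intervals $J$ with $|J|\le\zeta\min_J(\nu+\eta)$. Across each $J$, advance the components of $t$ one at a time.

Every intermediate point $t'$ is within $|J|$ of $t(\sigma)$ for all $\sigma\in J$. Hence
$$\Gamma(t')+\eta I'\succeq(1-C\zeta)\bigl(\Gamma(t(\sigma))+\eta I'\bigr).$$
By (10), a stage that advances component $i$ within $J$ has
$$\|w_k\|\le F_{iJ}:=(1+C\zeta)\min_{\sigma\in J}\|r_i\|_{(\Gamma(t(\sigma))+\eta I')^{-1}}.$$

Given $\tau>0$, split the increment $\Delta_{iJ}$ of $t_i$ over $J$ into $\lceil F_{iJ}\Delta_{iJ}/\tau\rceil$ equal weights. Put $\bar\Lambda=(1+C\zeta)\Lambda_0(t)$ and $\nu_k=\nu(d_1+\dots+d_k)$. Then $d_k\|w_k\|\le\tau$ and $\sum_{i,J}F_{iJ}\Delta_{iJ}\le\bar\Lambda$, so
$$m\le\frac{\bar\Lambda}{\tau}+O\Bigl(\log\frac1\eta\Bigr),\qquad\sum_kd_k^2\|w_k\|^2\le\tau\bar\Lambda,\qquad\|w_{k+1}\|^2\le\frac{C}{\nu_k+\eta}.\tag{15}$$
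The last bound gives $\sum_kd_k\|w_k\|^2=O(\log(1/\eta))$. Below, $\eta$ and $\tau$ are constant multiples of $\lambda$. Thus $P=O(\log\kappa+\log(1/\varepsilon))$, and $d_k\|w_k\|^2\le C\tau/\sqrt\eta\le1$.

**(Bounding the stage differences.)** Suppose that, for some $\omega\in(0,1]$,
$$\ell^2\tau\bar\Lambda\le\omega\eta,\qquad\|X_m\|\ge1-\omega\eta.\tag{16}$$
Put $Y=\max_k\|\delta y_k\|$. By (12) and (15),
$$\|X_k\|^2+H_k\le1+\eta(C\ell^2+\omega Y^2).\tag{17}$$
Also $\|X_k-X_{k-1}\|\le\ell d_kY$. Comparing $X_k$ with $X_0$ or with $X_m$ gives $\|X_k\|\ge1-\omega\eta-\ell Y\nu_k$. Using $1-a^2\le2(1-a)$, we obtain
$$H_k\le\eta(C\ell^2+2\omega+\omega Y^2)+2\ell Y\nu_k.$$
Together with (15), this yields
$$\|\delta y_{k+1}-X_k\|\le\|w_{k+1}\|\sqrt{H_k}\le C\bigl(\ell^2+\omega+\omega Y^2+\ell Y\bigr)^{1/2}.$$
By (17), it follows that $Y\le1+C(\ell^2+\omega+\omega Y^2+\ell Y)^{1/2}$. Hence there is $\omega_0\in(0,1]$ such that (16) with $\omega\le\omega_0$ implies
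$$Y\le C,\qquad H_m\le C\eta,\qquad\|\delta y_k-\delta x\|\le C\sqrt{\ell+\omega}.\tag{18}$$
The last bound uses $\|X_k-\delta x\|\le\ell Y$. The constants $C$ and $\omega_0$ can be chosen uniformly as $\ell\to0$.

**(The linear bound.)** Take $\eta=\eta_0\lambda$, $\omega=\omega_0$, and $\tau=\omega_0\eta/(\ell^2\bar\Lambda)$. If $\|X_m\|\ge1-\omega_0\eta$, then (12), (13), and (18) give $1-2\eta\le1+C\eta-\gamma\lambda$. This is false for small $\eta_0$. Hence $\mathsf{Lip}(T_f)\le1-\omega_0\eta_0\lambda$, with $O(\kappa+\log(1/\varepsilon))$ stages.

**(The sharp constant.)** Take $\eta=\lambda/\ell$, $\omega=2\ell$, and $\tau=2(1-\zeta)\lambda/(\ell^2\bar\Lambda)$, with $\ell$ small. If $\|X_m\|\ge1-\zeta\lambda/2$, then (16) holds, and (18) gives $\|\delta y_k\|^2=1+O(\sqrt\ell)$. Now (12) and (15) imply
$$1-\zeta\lambda\le1-2\zeta\lambda+C\lambda\sqrt\ell,$$
which is false for small $\ell$. The scheme therefore preserves contractivity, and its number of stages is at most
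$$\frac{\bar\Lambda^2}{2(1-\zeta)}\,\ell\kappa+O\bigl(\log\kappa+\log(1/\varepsilon)\bigr).$$
Choose first a nearly shortest path, then $\zeta$ small, and then $\ell$ small. This gives the upper bound in Theorem 8. ∎

### B.3 Lower Bounds in Theorems 5 and 8

Let an $\varepsilon$-accurate scheme with $N$ stages preserve contractivity, with $\lambda$ and $\varepsilon$ small. Merge equal rows and apply Lemma 4. No constant below depends on the scheme.

**(The logarithmic bound.)** For the scalar field $f(y)=zy$, the method multiplies $x$ by a rational function $R(z)=1+z+O(z^2)$. Write $R=R_1/R_2$ in lowest terms. Since $A$ is invertible, $R$ is bounded at infinity, so it has a pole $z_0\in\mathbb C$.

The scheme multiplies $x$ by a polynomial $\hat R(z)$ of degree at most $N$. The polynomial $R_2\hat R-R_1$ has degree at most $N+s$, is $O(\varepsilon)$ on $[-\ell,\ell]$, and equals $-R_1(z_0)\ne0$ at $z_0$. By Bernstein's growth inequality, a polynomial of degree $j$ bounded by $1$ on a fixed interval is bounded by $C^j$ at a fixed complex point. Hence
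$$N\ge\gamma\log(1/\varepsilon)-C.\tag{19}$$
Accuracy at $z=-\lambda$ also gives $1-p=\lambda(1+O(\lambda+\varepsilon))$. Since $\|o-u_0\|^2=2(1-p)$, (3) yields
$$|\beta_k-d_kp_k|\le C\sqrt\lambda\,\|u_k\|.\tag{20}$$

**(Test fields.)** Fix $x,g_1,\dots,g_s\in\mathbb R^{s+1}$, and put $y_i^*=x+\sum_ja_{ij}g_j$. By (A2), there is $v>0$ with $v|c_i-c_j|\ge2$ for $i\ne j$. Let $B_i\subset\mathbb R\times\mathbb R^{s+1}$ be the open ball of radius $1/2$ centered at $(vc_i,y_i^*)$. These balls are disjoint. On each ball, let $\Delta$ be the distance to its center and put $\chi=1-2\Delta$. Outside the balls, put $\chi=0$.

Let $\varphi$, with values in $\mathbb R^{s+1}$, and $\psi$, with real values, be fixed Lipschitz functions that vanish outside the balls. Assume that $\mathsf{Lip}(\varphi)\le\ell/2$ and that $\varphi=g_i$ at the center of $B_i$. Let $\psi_i^*$ be the value of $\psi$ there. For a small fixed $a>0$, the field
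$$f(\theta,y,z)=-\lambda(\theta,y,z)+\bigl(v,\ \varphi(\theta,y),\ a\psi(\theta,y)\bigr)$$
is $\ell$-Lipschitz. We apply the method and the scheme at $(0,x,0)$.

For $\lambda=0$, the $(\theta,y)$-parts of the implicit stage values are the centers of the balls. By (A3), the term $-\lambda\,\mathrm{id}$ changes the implicit step by $O(\lambda)$.

Let $(\theta_k,y_k)$ be the corresponding parts of the explicit stages. They do not depend on $\psi$. A subscript $k$ on $\varphi,\psi,\chi,\Delta$ denotes evaluation at $(\theta_k,y_k)$. By (2), accuracy in the $y$- and $z$-components gives
$$x_+:=px+\sum_k\beta_k\varphi_k=x+\sum_ib_ig_i+O(\lambda+\varepsilon),\tag{21}$$
$$\sum_k\beta_k\psi_k=\sum_ib_i\psi_i^*+O(\lambda+\varepsilon).\tag{22}$$

Call stage $k$ *active* if $(\theta_k,y_k)$ lies in one of the balls, and denote that ball by $B_{i(k)}$. Since $\theta_k=v\sum_l\alpha_{kl}=v(1-p_k)/\lambda$, active stages have $p_k=1+O(\lambda)$. Thus (4) gives
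$$\sum_{k\text{ active}}\|u_k\|^2\le\frac{2\lambda}{\ell^2}\bigl(1+O(\lambda+\varepsilon)\bigr).\tag{23}$$

**(The linear bound.)** Take $x=0$, all $g_i=0$, $\varphi=0$, and $\psi=\chi$. By (22), (3), and (23),
$$\tfrac12\le\sum_{k\text{ active}}|\beta_k|\le\sum_{k\text{ active}}\|u_k\|\le C\sqrt{N\lambda}.$$
Hence $N\ge\gamma\kappa$. With (19), this proves the lower bound of Theorem 5 in the diagonally stable case.

**(The quadratic bound.)** Suppose that $A$ is not diagonally stable. We use the alternative of Barker, Berman, and Plemmons [13]. The cone $\{[t]A+A^\top[t]:t\ge0\}$ contains no positive definite matrix. By separation, there is a nonzero $X\succeq0$ with $(AX)_{ii}\le0$ for all $i$.

Write $X$ as the Gram matrix of vectors $g_1,\dots,g_s\in e_0^\perp$, and put $y_i^\circ=\sum_ja_{ij}g_j$. Then $\langle g_i,y_i^\circ\rangle\le0$, while (A1) gives
$$\Bigl\|\sum_ib_ig_i\Bigr\|^2\le2\sum_ib_i\langle g_i,y_i^\circ\rangle .$$
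Therefore $\sum_ib_ig_i=0$, and $\langle g_i,y_i^\circ\rangle=0$ for every $i$. Since $A$ is invertible, $y_j^\circ\ne0$ for some $j$.

Scale the vectors so that $\|g_i\|\le\ell/16$. Take $x=e_0$ and
$$\varphi=\chi\cdot\bigl(g_i-\tfrac\ell4\Delta\,x\bigr)\quad\text{on }B_i .$$
Since $\mathsf{Lip}(\chi)\le2$ and $\mathsf{Lip}(\chi\Delta)\le1$, we have $\mathsf{Lip}(\varphi)\le\ell/2$. On $B_i$ we have $\langle x,y\rangle\ge1/2$ and $\langle g_i,y\rangle=\langle g_i,y-y_i^*\rangle\le\ell\Delta/16$. Hence
$$\langle\varphi,y\rangle\le-\tfrac{\ell}{16}\chi\Delta,\qquad\langle\varphi,x\rangle=-\tfrac\ell4\chi\Delta.\tag{24}$$

Regard $x$ and the $\varphi_l$ as rows, and define the matrices $\xi_k=u_0x+\sum_{l\le k}u_l\varphi_l$, with the Frobenius inner product. By (3),
$$\|\xi_k\|^2=1+\sum_{l\le k}\bigl(2d_l\langle\varphi_l,y_l\rangle+\|u_l\|^2\|\varphi_l\|^2\bigr),\qquad\langle\xi_k,\xi_0\rangle=1+\sum_{l\le k}d_lp_l\langle\varphi_l,x\rangle.\tag{25}$$
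Only active stages contribute to these sums. By (23) and (24), $\|\xi_k\|^2\le1+C\lambda$.

On the other hand, $o^\top\xi_N=x_+$, so (21) gives $\|\xi_N\|^2\ge1-C(\lambda+\varepsilon)$. The first identity in (25), with (23) and (24), then forces
$$\sum_{l\text{ active}}d_l\chi_l\Delta_l\le C(\lambda+\varepsilon).$$
The second identity now gives $\langle\xi_k,\xi_0\rangle\ge1-C(\lambda+\varepsilon)$. Consequently
$$\|\xi_k-\xi_0\|^2\le C(\lambda+\varepsilon)\quad\text{for all }k.\tag{26}$$

Thus $\xi_k$ barely moves, although accuracy forces the scheme to evaluate $f$ near $y_j^*$, which lies off the line through $x$. To use this, put $r=\frac12\min\{1,\|y_j^\circ\|\}$. Let $\mathcal S$ be the set of stages in $B_j$ with $\Delta_k<r$. Applying (22) with $\psi=\max\{0,1-\Delta/r\}$ on $B_j$, and $\psi=0$ elsewhere, gives $\sum_{k\in\mathcal S}|\beta_k|\ge b_j/2$.

For $k\in\mathcal S$, projection onto $x^\perp$ shows that $\|y_k-p_kx\|\ge\|y_j^\circ\|/2$. By (3),
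$$d_k(y_k-p_kx)=u_k^\top(\xi_{k-1}-\xi_0).$$
Hence (26) gives $d_k\le C\sqrt{\lambda+\varepsilon}\,\|u_k\|$. By (20), $|\beta_k|$ satisfies a bound of the same form. Using (23),
$$\frac{b_j}2\le C\sqrt{\lambda+\varepsilon}\sum_{k\in\mathcal S}\|u_k\|\le C\sqrt{N\lambda(\lambda+\varepsilon)}.$$
Thus $N\ge\gamma\kappa\min\{\kappa,1/\varepsilon\}$. Together with (19), this completes the proof of Theorem 5.

**(The sharp constant.)** It suffices to consider a sequence of schemes with $\kappa\to\infty$, $\varepsilon\to0$, and $N=O(\kappa)$. All sums below run over active stages. By (23) and (20),
$$\sum_k\|u_k\|=O(1),\qquad\sum_k|\beta_k-d_kp_k|\to0.$$
Take $x=0$, $g_i=\frac\ell4e_i$, and $\varphi=\chi g_i$ on $B_i$. Apply (22) first with $\psi$ equal to $\chi$ on one ball and zero elsewhere, and then with $\psi=\chi\Delta$. This gives
$$\sum_{i(k)=i}d_k\chi_k\to b_i,\qquad\sum_kd_k\chi_k\Delta_k\to0.\tag{27}$$

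Within each ball $B_i$, rescale the numbers $d_k\chi_k$ by a common factor $1+o(1)$ to obtain weights $\tau_k$ that sum to $b_i$. Increasing component $i(k)$ by $\tau_k$ at each active stage defines a path from $0$ to $b$, with vertices $t^k$. Moreover $\max_k\tau_k\to0$, since $d_kp_k\le\|u_k\|=O(\sqrt\lambda)$.

Define
$$V_k=u_0e_0^\top+\sum_{l\le k}\chi_lu_le_{i(l)}^\top .$$
By (2) and (3), entry $0$ of $V_{k-1}^\top u_k$ is $d_kp_k$. For $j\ge1$, entry $j$ is
$$\tfrac4\ell\,d_k\langle y_k,e_j\rangle=d_k\bigl(a_{i(k)j}+O(\Delta_k)\bigr).$$
By (27), it follows that
$$\chi_kV_{k-1}^\top u_k=\tau_kr_{i(k)}+q_k,\qquad\sum_k\|q_k\|\to0.\tag{28}$$
Summing the increments of $V_k^\top V_k$, and using (23) and (28), gives $V_k^\top V_k=\Gamma(t^k)+o(1)$ uniformly in $k$.

Fix $\eta>0$. For large $\kappa$ and every point $t'$ on the $k$th segment of the path,
$$G:=\Gamma(t')+\eta I\succeq V_{k-1}^\top V_{k-1}+\tfrac\eta2I .$$
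In particular, $V_{k-1}G^{-1/2}$ has operator norm at most $1$. Hence (28) gives
$$\|u_k\|\ge\|\chi_kV_{k-1}^\top u_k\|_{G^{-1}}\ge\tau_k\|r_{i(k)}\|_{G^{-1}}-\sqrt{2/\eta}\,\|q_k\| .$$
Averaging over each segment and summing yields $\sum_k\|u_k\|\ge L_\eta-o(1)$. By (23) and the Cauchy–Schwarz inequality,
$$\liminf\frac{2N\lambda}{\ell^2}\ge L_\eta^2 .$$
Let $\eta\to0$ and apply Lemma 7. Since $\ell^2/\lambda$ equals $h\ell\kappa$ in the original scaling, this is the lower bound in Theorem 8. ∎
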